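# Per-State Learning as Mediation in Persuasion Games with Transparent Motives

Claude

*Autonomous unpublished manuscript*

## 1 Repeated Bayesian Persuasion with one learner per state

Start from a finite persuasion game. A state $\theta\in\Theta$ is drawn from a full-support prior $f$. The sender (she) sees it and sends a signal, and the receiver (he) chooses an action $b\in\mathcal B$. He earns $r(b,\theta)$ and she earns $v(b)\in[0,1]$.

We make two assumptions throughout. The sender has *transparent motives*: $v$ does not depend on $\theta$. Also, every action is the unique best response to some belief.

| | innocent | guilty |
|---|---|---|
| dismiss | (1/2, 3) | (1/2, 0) |
| plea | (1, 2) | (1, 2) |
| trial | (0, 0) | (0, 3) |

Table 1: payoffs (prosecutor, judge), with prior $1/4$ on guilty. This is a relabelling of the leading example of [CD23].

In Table 1 the prosecutor gets $V_{CT}=1/2$ in her best cheap talk equilibrium, and $V_{BP}=7/8$ if she can commit to a signaling scheme. With a mediator who hears her unverifiable report and then advises the judge, she gets $V_{MD}=3/4$.

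The preprint [MPG] considers a sender who runs one EXP3 learner per state, against a receiver who knows her current scheme and best responds. It notes that the learners' objectives are coupled, and then turns to other algorithms. We stay with these learners and ask, *what can they earn in the long run?*

We let the sender also observe a uniform *label* $i\in[N]$, independent of the state and irrelevant to payoffs. She runs one learner for each *type* $\tau=(\theta,i)$, as a tabular learner does when its observations contain useless features. Fix a finite signal set $\mathcal A$, a rate $\eta>0$ and a full-support initial scheme $\pi_0(s|\tau)$. For $t=0,1,\dots$:

1. The receiver sees $\pi_t$ and picks a best response $b_t(s)$ to the posterior of each signal $s$.
2. Each learner updates by exponential weights: $\pi_{t+1}(s|\tau)\propto\pi_t(s|\tau)\,e^{\eta v(b_t(s))}$.

This is the full-feedback version. Section 3.3 treats bandit feedback.

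An *outcome* is a family $x=(x_b)_{b\in\mathcal B}$ of vectors $x_b(\theta)=\mathbf{Pr}(\theta,b)$, so $\sum_bx_b=f$. Its value is $V(x)=\sum_bv(b)\|x_b\|$, where all norms are $\ell_1$. We write $x^t$ for the outcome of round $t$, and $\bar x^T$ for the average of the first $T$ outcomes.

Let $\mathcal P_b\subseteq\mathbb R^\Theta_{\ge0}$ be the cone of unnormalized beliefs at which $b$ is a best response. Let $\mathcal P_b^\circ$ be the nonempty open cone of strictly positive vectors at which $b$ is the only one. The outcomes of mediated communication [Mye82, For86, CD23] form the polytope $\mathcal M$ given by

$$x_b\in\mathcal P_b\ \ \forall b\quad\text{(obedience)},\qquad\sum_b\big(v(b)-V(x)\big)x_b=0\quad\text{(honesty)}.$$

Honesty says that the sender's conditional payoff is the same in every state, which is a linear condition. We have $V_{MD}=\max_{\mathcal M}V$.

Our answer is that the learners are worth as much as a mediator, in the following sense.

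- With two states and no labels, their long-run payoff never exceeds $V_{CT}$ (Theorem 1).
- With any number of states and labels, their average outcome ends up within $O(\eta)$ of $\mathcal M$ (Theorem 2).
- Under a regularity condition, every outcome in $\mathcal M$ is approximately played in every round, forever, for suitable labels and signals and an open set of initial schemes (Theorem 3). This is the main result.
- For almost every prior, the best long-run payoff over labels, signals and initial schemes tends to exactly $V_{MD}$ as $\eta\to0$ (Corollary 3.1).

The closest work is [CPT26], which pairs a Q-learning sender with the same kind of receiver in the quadratic Crawford–Sobel game. It shows that bias makes equilibria unstable, and finds by simulation cycles that beat every equilibrium. For our payoffs and learning rule, we prove that such cycles exist and determine how much they can earn.

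[Fuj23] designs a swap-regret algorithm whose average play approaches communication equilibria. Converse results such as [ACM+25, DL26] reach a prescribed equilibrium by building an algorithm for it. In Theorem 3 the algorithm is fixed, has no schedule to follow, and faces a myopic receiver.

## 2 A simpler case: Two states and no labels

Let $U_t(s)=\sum_{t'<t}v(b_{t'}(s))$, and let $\pi_{\min}$ be the smallest entry of $\pi_0$.

**Theorem 1.** *If $\Theta=\{0,1\}$ and $N=1$, then $V(\bar x^T)\le V_{CT}+O(1/T)$. The constant depends on the game, the prior, $\eta$ and $\pi_0$.*

*Proof.* Let $\bar v(p)$ be the sender's highest payoff among best responses to the belief $\mathbf{Pr}(\theta=1)=p$. By [LR20], $V_{CT}$ is the quasiconcave envelope of $\bar v$ at the prior:
$$V_{CT}=\min\Big\{\max_{p\le f(1)}\bar v(p),\ \max_{p\ge f(1)}\bar v(p)\Big\}.$$
Swap the states if needed so that the first term is the minimum. Best-response regions are closed. So for some $\delta>0$, any signal with $\pi_t(s|1)/\pi_t(s|0)\le1+\delta$ earns at most $V_{CT}$.

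Number the signals so that $\ell_s=\pi_0(s|1)/\pi_0(s|0)$ is nondecreasing. Both learners multiply their weights by the same factors, so
$$\frac{\pi_t(s|1)}{\pi_t(s|0)}=\frac{\ell_s}{\sum_{s'}\ell_{s'}\pi_t(s'|0)}\le\frac1{1-\sum_{s'<s}\pi_t(s'|0)}.$$

We show by induction on $s$ that $D_t(s)=U_t(s)-tV_{CT}$ is bounded above. We have $\pi_t(s'|0)\le e^{\eta(D_t(s')-D_t(s))}/\pi_{\min}$. By the hypothesis for $s'<s$, there is a level $K_s\ge0$ such that $D_t(s)\ge K_s$ makes the displayed ratio at most $1+\delta$. In that case $D_{t+1}(s)\le D_t(s)$. Hence $D_t(s)\le K_s+1$ for all $t$, and the upper bound in Lemma 1 finishes the proof. □

**Lemma 1.** *For any $\Theta$ and $N$, every type $\tau$ satisfies*
$$\max_sU_T(s)-\frac{\log(1/\pi_{\min})}\eta-\frac{\eta T}8\ \le\ \sum_{t<T}\sum_s\pi_t(s|\tau)v(b_t(s))\ \le\ \max_sU_T(s).$$

Both halves are known. The second is the nonnegativity of regret studied in [GM16].

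*Proof.* Let $\Phi_t=\frac1\eta\log\sum_s\pi_0(s|\tau)e^{\eta U_t(s)}$. By Jensen's inequality and Hoeffding's lemma, $\Phi_{t+1}-\Phi_t$ exceeds the payoff of round $t$ by an amount in $[0,\eta/8]$. Also $\Phi_0=0$ and $0\le\max_sU_T(s)-\Phi_T\le\frac1\eta\log(1/\pi_{\min})$. □

## 3 Learning to persuade with payoff-irrelevant labels

### 3.1 The easy direction: learning cannot beat a mediator

**Theorem 2.** *There is a constant $C$, depending only on the game and the prior, such that for all $N,\mathcal A,\eta,\pi_0,T$,*
$$\operatorname{dist}(\bar x^T,\mathcal M)\le C\Big(\eta+\frac{\log(1/\pi_{\min})}{\eta T}\Big).$$

*Proof.* Each $x^t$ is obedient, so $\bar x^T$ is obedient. Average Lemma 1 over labels. The conditional payoffs of any two states under $\bar x^T$ then differ by at most $\eta/8+\log(1/\pi_{\min})/(\eta T)$.

By [Hof52], the distance to the solution set of a fixed feasible linear system is at most a constant times the largest constraint violation. Our system is feasible, because $\mathcal M$ contains the outcome of sending no information. □

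By [CD23, Theorem 2], $V_{BP}>V_{CT}$ implies $V_{BP}>V_{MD}$. So whenever commitment has any value, learners with a small rate stay bounded away from optimal persuasion. In the two-action prosecutor example of [KG11, MPG] we have $V_{MD}=0$. The long-run conviction rate there is $O(\eta)$, against $0.6$ under commitment.

### 3.2 The harder direction: learning can replace a mediator

Call $x\in\mathcal M$ *regular* if $x_b\in\mathcal P_b^\circ$ and $v(b)\ne V(x)$ for every $b$.

Call an outcome $x$ *sustainable at rate $\eta$* if the following holds for every $\delta>0$. There are $N$, $\mathcal A$ and a nonempty open set of full-support initial schemes from which all best responses are unique and $\|x^t-x\|\le\delta$ for every $t\ge0$.

**Theorem 3.** *If $\mathcal M$ contains a regular outcome, then every outcome in $\mathcal M$ is sustainable at every rate $\eta>0$.*

In general no fixed scheme can do this, because the learners abandon signals that earn less than others. We instead make each signal pass through a cycle of meanings. It gains weight while it induces a good action and loses weight while it induces a bad one. Types ride rising signals and then falling ones. Honesty is the condition that, in each state, the total climb equals the total descent.

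*Proof.* Regular outcomes are dense in $\mathcal M$, since mixing with a regular outcome gives a regular outcome for all but finitely many mixing weights. So assume that the target $x$ is regular, and put $W=V(x)$.

**Rotating schemes.** The signal set will be $\mathcal B\times\mathbb Z_L$, and we call the first coordinate the *track*. Residues are represented in $(-L/2,L/2]$ when we take absolute values or squares. Each track $a$ has a *word* $\beta_a:\mathbb Z_L\to\mathcal B$. In round $t$, signal $(a,s)$ has *phase* $\phi=t-s$ and should induce the action $\beta_a(\phi)$.

All words will have the same mean payoff $W'$. We can therefore define $E_a$ on $\mathbb Z_L$ by
$$E_a(0)=1,\qquad E_a(\phi+1)=E_a(\phi)\,e^{\eta(v(\beta_a(\phi))-W')}.\tag{1}$$
A *pattern* is a nonzero function $z\ge0$ on the signals. Its normalizer and its *profile* are
$$Z(t)=\sum_{a,s}z(a,s)E_a(t-s),\qquad Q_z(a,\phi)=\frac{E_a(\phi)}L\sum_{t\in\mathbb Z_L}\frac{z(a,t-\phi)}{Z(t)}.\tag{2}$$
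The profile sums to 1.

We look for finitely many patterns, with masses $\mu_z\in\mathbb R^\Theta_{\ge0}$ summing to $f$, such that
$$q(a,\phi):=\sum_z\mu_zQ_z(a,\phi)\in\mathcal P^\circ_{\beta_a(\phi)}\qquad\text{for all }a,\phi.\tag{3}$$
By Lemma 2 below, the outcome $x^q_b=\sum_{(a,\phi):\beta_a(\phi)=b}q(a,\phi)$ is then sustainable. It suffices to make $x^q$ arbitrarily close to $x$.

We say that a family of vectors has a *margin* if, for some $\delta>0$, each member lies in a cone $\mathcal P_b^\circ$ and stays there under every perturbation of relative size $\delta$. Ties between actions lie on finitely many hyperplanes.

**The words near phase 0.** Call $a$ *up* if $v(a)>W$, and *down* otherwise. Both kinds exist by honesty. Let $\bar a$ be a minimizer of $v$ if $a$ is up, and a maximizer if $a$ is down. Write $a^+$ for the up action and $a^-$ for the down action in $\{a,\bar a\}$.

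Choose $y_a\in\mathcal P^\circ_{\bar a}$ off countably many hyperplanes, so that every vector
$$e^{-\eta(v(a)-W)\phi}\,x_a+y_a,\qquad\phi\in\mathbb Z,\tag{4}$$
has a unique best response $\beta^*_a(\phi)$. The directions of these vectors converge at the two ends to those of $x_a$ and $y_a$. So they have a margin. Moreover $\beta^*_a(\phi)=a^+$ for all large negative $\phi$, and $\beta^*_a(\phi)=a^-$ for all large positive $\phi$.

**Parameters.** We choose $\epsilon$ small, then $\gamma$ small, then $n$ large. Constants $c,C$ and $O(\cdot)$ may depend on $\epsilon$, but not on $\gamma,n,\phi$. The symbol $o(1)$ refers to $n\to\infty$ and is uniform in $\phi$.

Pick positive rationals $\kappa_b$ summing to 1 such that $W'=\sum_b\kappa_bv(b)$ is within $\epsilon$ of $W$. Set
$$d_b=\eta(v(b)-W'),\qquad\lambda_b=(1-\epsilon)d_b,\qquad d=\min_b|d_b|.$$
For small $\epsilon$, $d_b$ is positive for up actions and negative for down actions. Fix an integer $K\ge2\max_b|d_b|/d$ for which every $K\kappa_b$ is an integer of size at least 6. Let $n$ be a multiple of $K$, and put
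$$L=Kn\ge12n,\qquad H=e^{dn}.$$

Define $E_a^*$ on $\mathbb Z$ from $\beta_a^*$ by (1). Up to factors bounded independently of $\epsilon$,
$$E^*_a(\phi)\asymp e^{d_{a^+}\phi}\quad(\phi\le0),\qquad E^*_a(\phi)\asymp e^{d_{a^-}\phi}\quad(\phi\ge0).\tag{5}$$
Let $A_a=\sum_\phi E_a^*(\phi)e^{-\lambda_a\phi}$. By (5), $A_a$ is finite and grows like $1/\epsilon$ as $\epsilon\to0$. The part of this sum with $\beta_a^*(\phi)\ne a$ stays bounded, and so does $\sum_\phi E^*_a(\phi)$.

**Flows.** Put $J_b=|v(b)-W|\,x_b$. Honesty says that
$$\sum_{a\text{ up}}J_a=\sum_{b\text{ down}}J_b=:J.$$
Split each up vector $J_b$ equally among the tracks $a$ with $a^+=b$, and call the shares $F_a^+$. Define $F_a^-$ in the same way from the down vectors. Then $F_a^\pm\in\mathcal P^\circ_{a^\pm}$ and $\sum_aF_a^+=\sum_aF_a^-=J$.

**The rest of the words.** For $t\in\mathbb Z$ define
$$\rho(t)=\Big(\sum_a\sum_{s\in\mathbb Z}(1+s^2)E_a^*(t-s)\Big)^{-1},\qquad\text{so that}\quad0<\rho(t)\le\frac1{1+t^2}.$$
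Take vectors $g_b\in\mathcal P_b^\circ$. Let $\xi_a$ be the step function on $\mathbb Z_L$ that equals

- $0$ on $(-2n,2n)$;
- $F_a^-$ on $[2n,5n)$, and $F_a^+$ on $[-5n,-2n]$;
- $g_b$ on an interval of length $\ell_{a,b}$, for each $b\in\mathcal B$. These intervals fill $[5n,L-5n)$ in nondecreasing order of $v(b)$.

Consider a jump of $\xi_a$ from a nonzero value $g$ to a nonzero value $g'$, where $g'$ starts at phase $j$. Its *transition vector* at phase $j+i$ is
$$g\sum_{t>i}\rho(t)+g'\sum_{t\le i}\rho(t).$$
Choose the $g_b$ off countably many hyperplanes, so that all transition vectors have unique best responses. As with (4), they have a margin. They do not depend on $n$ or on the lengths.

For $|\phi|\le4n$ set $\beta_a(\phi)=\beta_a^*(\phi)$. At any other phase, let $\beta_a(\phi)$ be the best response to the transition vector of the nearest such jump.

Compare $\beta_a$ with the word that is $a^+$ on $[-5n,0)$, $a^-$ on $[0,5n)$, and $b$ on the interval of $g_b$. When all intervals are long, the two differ only by fixed changes near phase 0 and near the jumps. So $b$ occurs in $\beta_a$ exactly
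$$\ell_{a,b}+5n\,\mathbf 1[b\in\{a^+,a^-\}]+e_{a,b}$$
times, for fixed integers $e_{a,b}$ with $\sum_be_{a,b}=0$. Choose $\ell_{a,b}$ to make this count $\kappa_bL$. These lengths sum to $L-10n$, and each is at least $n-O(1)$.

Every word now has mean payoff exactly $W'$. Apart from $O(1)$ letters, a word read from phase 0 consists of down actions followed by up actions. Applying (1) forwards and backwards from phase 0 gives
$$E_a(\phi)\le Ce^{-d|\phi|}\ \text{ for all }\phi,\qquad E_a(\phi)=E_a^*(\phi)\ \text{ for }|\phi|\le4n.\tag{6}$$

**The patterns.** We use three families. Products and quotients of vectors are coordinatewise.

*Zigzag patterns* carry almost all the mass. For each up $a$ and down $b$, let $\omega_{ab}=|d_b|/(d_a+|d_b|)$ and $n_1=\lfloor\omega_{ab}n/K\rfloor$. The pattern has period $n/K$ in $s$, and its nonzero entries in one period are
$$z(a,s)=e^{\lambda_as}\quad(-n_1\le s<0),\qquad z(b,s)=e^{\lambda_bs}\quad(0\le s<n/K-n_1).$$
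Its mass, with a vector $\sigma$ to be fixed shortly, is
$$\mu_{ab}=\sigma\,\frac{J_aJ_b}J\Big(\frac1{|v(a)-W|}+\frac1{|v(b)-W|}\Big).$$

*Flat patterns* turn a rising signal into a falling one. For each $a$, take $z=1$ on track $a$ and $z=0$ elsewhere, with mass $y_a\sum_\phi E_a(\phi)/A_a$.

*Valley patterns* control the meaning of signals that are almost never sent. For each pair of tracks $k,l$ and each state $\theta$, take $z(a,s)=1+s^2+H\chi(a,s)$, where
$$\chi(a,s)=\begin{cases}\mathbf 1[a=k]&2n\le s\le4n,\\ \mathbf 1[a=l]&-4n\le s\le-2n,\\ \xi_a(-s)(\theta)/J(\theta)&|s|>4n,\\ 0&|s|<2n.\end{cases}$$
Its mass is $\gamma F_k^+(\theta)F_l^-(\theta)/J(\theta)$ in state $\theta$, and zero in other states. The valley masses add up to $\gamma J$.

With $\sigma=\mathbf 1$ the zigzag masses add up to $f$. Choose $\sigma$ so that all three families together have mass $f$. The last two families have vanishing mass in our order of limits, so $\sigma\to\mathbf 1$. Put
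$$x'_a=\sum_b\omega_{ab}\mu_{ab}\quad(a\text{ up}),\qquad x'_b=\sum_a(1-\omega_{ab})\mu_{ab}\quad(b\text{ down}).$$
Since $W'\to W$, we get $x'\to x$. Now define
$$q^*(a,\phi)=\frac{E_a^*(\phi)}{A_a}\big(e^{-\lambda_a\phi}x'_a+y_a\big).$$
Its direction approaches that of (4) uniformly in $\phi$. Hence $q^*(a,\phi)\in\mathcal P^\circ_{\beta_a^*(\phi)}$, with a margin independent of the parameters.

**Checking (3).** Write $q=q^1+\gamma q^2$, where $\gamma q^2$ comes from the valley patterns. Let $F=F_a^+$ for $\phi\le0$ and $F=F_a^-$ for $\phi>0$. Claims 1–3 below give the following estimates:
$$q^1(a,\phi)=q^*(a,\phi)+O(e^{-c|\phi|}/L),\qquad\|q^1(a,\phi)\|\le C\sqrt H\,E_a(\phi);\tag{7}$$
$$q^2(a,\phi)=\frac{HE_a(\phi)}L\Big(\sum_t\rho(t)\xi_a(\phi-t)+o(1)\Big)\qquad(|\phi|\ge2n);\tag{8}$$
$$q^2(a,\phi)=\alpha\,(F+o(1))+O\big(E_a(\phi)(1+\phi^2/L)\big)\qquad(|\phi|<2n).\tag{9}$$
Here $\alpha=\alpha(a,\phi)$ is a scalar with
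$$\frac cL\min\Big\{1,\frac{HE_a(\phi)}{L^2}\Big\}\le\alpha\le\frac{1+|\phi|}L.\tag{10}$$
Recall that $H$ is exponential in $n$, while $L$ is linear in $n$. There are three cases.

*Case 1: $|\phi|\ge2n$.* By (7), $q^1$ is negligible compared with $\gamma HE_a(\phi)/L$. The kernel $\rho$ is summable, and the jumps of $\xi_a$ are at least $n-O(1)$ apart.

For $|\phi|\le4n$, the sum in (8) is therefore within $o(1)$ of a multiple of $F$ with coefficient at least $\rho(0)$. For $|\phi|>4n$, it is within $o(1)$ of the transition vector that defines $\beta_a(\phi)$. The margins give (3).

*Case 2: $|\phi|<2n$ and $HE_a(\phi)<L^2$.* Here (5) forces $|\phi|\ge cn$, so $F\in\mathcal P^\circ_{\beta_a(\phi)}$. We have $\alpha\ge cHE_a(\phi)/L^3$, while $q^1$ and the last term of (9) are $O(\sqrt HE_a(\phi))$. Thus $q(a,\phi)=\gamma\alpha(F+o(1))$, which gives (3).

*Case 3: $|\phi|<2n$ and $HE_a(\phi)\ge L^2$.* Now $\alpha\ge c/L$, and
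$$q(a,\phi)=\Big[q^*(a,\phi)+O(\gamma E_a(\phi))\Big]+\Big[\gamma\alpha(F+o(1))+O(e^{-c|\phi|}/L)\Big].$$
We have $\|q^*(a,\phi)\|\ge E_a(\phi)\|y_a\|/A_a$. So for small $\gamma$ the first bracket lies in $\mathcal P^\circ_{\beta_a(\phi)}$ with a margin.

Fix such a $\gamma$. There is an $R$, independent of $n$, such that for $|\phi|>R$ and large $n$ the second bracket lies in the same convex cone. For $|\phi|\le R$, the second bracket tends to 0 by (10), and the margin absorbs it. This proves (3).

**The outcome.** By (7), $\sum_{a,\phi}\|q(a,\phi)-q^*(a,\phi)\|\le\gamma\|J\|+O(1/L)$. The phases $|\phi|>4n$ carry $o(1)$ of the mass of $q^*$. By the remarks after (5), as $\epsilon\to0$ the total mass of $q^*(a,\cdot)$ approaches $x'_a$, and the part with $\beta_a^*(\phi)\ne a$ vanishes. Hence $x^q\to x$.

It remains to prove the three claims and the lemma.

**Claim 1.** *The estimates (7) hold.*

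*Proof.* The flat pattern of track $a$ contributes exactly $y_aE_a(\phi)/A_a$. By (5) and (6), this is $y_aE_a^*(\phi)/A_a+O(e^{-c|\phi|}/L)$.

Consider the zigzag pattern of $(a,b)$. For each $s$ it has one nonzero entry, which we write as $e^{h(s)}$. The cycle $\mathbb Z_L$ splits into $2K^2$ *runs*, on each of which the track is constant and $h$ is affine.

By the choice of $K$, we have $H^{-1/2}\le e^h\le1$. Also $Z(t)\ge e^{h(t)}$. This gives the second estimate in (7).

The climb and the descent of $h$ over one period agree up to $O(1)$. So for $j\ge0$,
$$\lambda_bj-C\le h(s+j)-h(s)\le\lambda_aj+C.$$
For $k\in\{a,b\}$, the choice of $\bar a$ and $\bar b$ gives $d_{k^+}\ge d_a>\lambda_a$ and $d_{k^-}\le d_b<\lambda_b$. Consequently
$$E_k(\phi)\,e^{h(t-\phi)-h(t)}\le Ce^{-c|\phi|}.\tag{11}$$
For $|\phi|\le4n$ this follows from (5). For $|\phi|>4n$ it follows from (6) and $e^{h(t-\phi)-h(t)}\le\sqrt H$.

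Let $t$ lie in a run of track $k$, at distance $D(t)$ from the nearer end. In the sum defining $Z(t)e^{-h(t)}$, the terms with phase $|\phi|\le D(t)$ agree with those defining $A_k$. By (11), $Z(t)e^{-h(t)}=A_k+O(e^{-cD(t)})$. So if $t-\phi$ is in the same run,
$$\frac{E_k(\phi)z(k,t-\phi)}{Z(t)}=E_k^*(\phi)e^{-\lambda_k\phi}\Big(\frac1{A_k}+O(e^{-cD(t)})\Big).$$

Only $O(|\phi|)$ values of $t$ have $t-\phi$ in a different run, and (11) bounds their terms. Also $\sum_te^{-cD(t)}=O(1)$. The runs of track $a$ have total length $\omega_{ab}L+O(1)$. Summing over $t$ and decreasing $c$ gives
$$Q_z(a,\phi)=\omega_{ab}E_a^*(\phi)e^{-\lambda_a\phi}/A_a+O(e^{-c|\phi|}/L).$$
The same holds on track $b$ with $1-\omega_{ab}$. Multiply by $\mu_{ab}$ and sum over the pairs. □

**Claim 2.** *The estimate (8) holds.*

*Proof.* For each valley pattern, the terms $s=t$ in (2) show that
$$Z(t)\ge1+t^2\ \text{ for all }t,\qquad Z(t)\ge cH\ \text{ for }|t|\ge2n.\tag{12}$$
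So the part $1+s^2$ of the pattern contributes to $Q_z(a,\phi)$ at most
$$\frac{E_a(\phi)}L\sum_t\frac{1+2t^2+2\phi^2}{1+t^2}\le CE_a(\phi)(1+\phi^2/L).\tag{13}$$
This is negligible in (8).

For fixed $t$, the part $H\chi$ contributes $O(He^{-d(2n-|t|)})\to0$ to $Z(t)$. Hence $Z(t)\to1/\rho(t)$ by (6). Dominated convergence with (12) gives $\sum_t|1/Z(t)-\rho(t)|\to0$.

We may thus replace $1/Z$ by $\rho$ in the contribution of $H\chi$, with error $o(HE_a(\phi)/L)$. Finally, in each state $\theta$,
$$\sum_{k,l}\frac{F_k^+(\theta)F_l^-(\theta)}{J(\theta)}\,\chi_{k,l,\theta}(a,s)=\xi_a(-s)(\theta).$$
Taking $s=t-\phi$ gives (8). □

**Claim 3.** *The estimates (9) and (10) hold.*

*Proof.* Let $-2n<\phi\le0$. The part $1+s^2$ is covered by (13).

In the contribution of $H\chi$ to (2), every nonzero term with $t\notin[2n+\phi,2n]$ has $|t|\ge2n$. By (12), these terms total $O(E_a(\phi))$. The remaining terms have $t-\phi\in[2n,4n)$, so only patterns with $k=a$ contribute.

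For these patterns, let $Y(t)\ge1$ be the part of $Z(t)$ that comes from $1+s^2$ and from the block $2n\le s\le4n$. It does not depend on $l$ or $\theta$. For $0\le t\le2n$, all other nonzero entries of $\chi$ are at distance at least $2n$ from $t$. So $Z(t)=Y(t)+O(1/H)$ by (6). Summing over $l$ gives $\alpha(F_a^++o(1))$, where
$$\alpha=\frac1L\sum_{t=2n+\phi}^{2n}\frac{HE_a(\phi)}{Y(t)}.$$

Each summand is at most 1, because its numerator is one of the terms of $Y(t)$. This is the upper bound in (10). For the lower bound, keep only the first summand and use (5) and (6):
$$Y(2n+\phi)\le CL^2+H\sum_{j=0}^{2n}E_a(\phi-j)\le C\big(L^2+HE_a(\phi)\big).$$

The case $0<\phi<2n$ is the mirror image, with $l=a$ and $t\in[-2n,-2n+\phi]$. □

**Lemma 2.** *If (3) holds, then $x^q$ is sustainable at rate $\eta$.*

*Proof.* First allow types of unequal probability, and allow zero weights. Use types $(\theta,z,j)$ with $j\in\mathbb Z_L$, of probability $\mu_z(\theta)/L$. Give such a type initial weight $z(a,s+j)E_a(-s)$ on signal $(a,s)$.

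Suppose that the receiver has followed the words before round $t$. By (1),
$$\pi_t(a,s\,|\,\theta,z,j)=\frac{z(a,s+j)E_a(t-s)}{Z(t+j)}.$$
Summing over types, the joint probability vector of the state and signal $(a,s)$ is $q(a,t-s)$. By (3), the unique best response is $\beta_a(t-s)$. By induction the receiver follows the words forever, and $x^t=x^q$ for all $t$.

Under these responses, the scheme is $L$-periodic for any initial weights. The induction therefore needs only finitely many strict inequalities. These, and the outcomes, depend continuously on the weights and the type probabilities.

So we can make all weights positive, and round the type probabilities to multiples of $f(\theta)/N$ for a large $N$. Labels can then play the role of $(z,j)$. For some $\delta_0>0$, the responses and the required accuracy persist in any round whose log-weights are within $\delta_0$ of this periodic orbit. This gives the open set. □

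This completes the proof of Theorem 3. □

Let $V_\eta$ be the supremum of $\limsup_TV(\bar x^T)$ over $N$, $\mathcal A$, full-support $\pi_0$ and the receiver's tie-breaking.

**Corollary 3.1.** *Fix payoffs satisfying the two standing assumptions. For Lebesgue-almost every prior, there is a constant $C$ such that*
$$V_{MD}\le V_\eta\le V_{MD}+C\eta\qquad\text{for all }\eta>0.$$

*Proof.* The upper bound is Theorem 2. If $V$ is constant on $\mathcal M$, a single signal attains $V_{MD}$. Otherwise, by convexity, some $x\in\mathcal M$ has a value $W\notin v(\mathcal B)$. We show that $\mathcal M$ then contains a regular outcome, except on a null set of priors. Theorem 3 gives the lower bound.

Split the actions into up and down relative to $W$. Consider the open convex cones $\sum_{\rm up}\mathcal P_b^\circ$ and $\sum_{\rm down}\mathcal P_b^\circ$.

Suppose they are disjoint. Fix a vector $\psi\ne0$, depending only on the split, that is nonnegative on each up cone $\mathcal P_b$ and nonpositive on each down cone. Every term of $\sum_b(v(b)-W)\,\psi\cdot x_b=0$ is nonnegative, so all vanish and $\psi\cdot f=0$. There are finitely many splits, so such priors form a null set.

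Suppose instead that they meet. Take $u_b\in\mathcal P_b^\circ$ with $\sum_{\rm up}u_b=\sum_{\rm down}u_b$. After normalization, the vectors $x_b+\delta u_b/|v(b)-W|$ form a regular outcome for a prior that tends to $f$ as $\delta\to0$. So $f$ lies in the closure of the set $\mathcal R$ of priors that admit a regular outcome. This set is semialgebraic, so $\overline{\mathcal R}\setminus\mathcal R$ is null. □

Return to Table 1, and let $p_0,p_1$ be the plea probabilities of the innocent and the guilty. In $\mathcal M$, obedience gives $p_1\ge3p_0/2$ and honesty gives $p_1\le V\le(1+p_0)/2$. So $V\le3/4$. Equality holds for $p_0=1/2$ and $p_1=3/4$, when the remaining innocent are dismissed and the remaining guilty are tried.

Now give the actions probabilities $(0.70,0.28,0.02)$ for the innocent and $(0.26,0.50,0.24)$ for the guilty. This outcome is regular, with value $0.63$, so Theorem 3 applies. Labels that carry no information thus raise the learners' best long-run payoff from at most $1/2$ to at least $3/4$, in the sense of suprema.

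### 3.3 The bandit setting: reward of the sent signal only

**Theorem 4.** *(a) Let one type be drawn in each round. Let each type run EXP3 [ACFS02] on its own rounds, with uniform initial weights and exploration parameter $\zeta\in(0,1/2]$. Then*
$$\operatorname{dist}(\mathbb E\,\bar x^T,\mathcal M)\le C\big(\zeta+(\zeta T)^{-1/2}\big),$$
*where $C$ depends on the game, the prior, $N$ and $|\mathcal A|$.*

*(b) Let round $t$ consist of $B_t$ independent plays of $\pi_t$. In the update of $\pi_t(s|\tau)$, replace $v(b_t(s))$ by the total reward of the plays of $(\tau,s)$ divided by $B_t\mathbf{Pr}(\tau)\pi_t(s|\tau)$. Assume that $\mathcal M$ contains a regular outcome. For any target in $\mathcal M$, rate and accuracy, the conclusion of Theorem 3 holds with probability tending to 1 as $\sum_t1/B_t\to0$.*

*Proof.* (a) Put $m=|\mathcal A|$ and $\eta=\zeta/m$. Fix a type $\tau$, of probability $p$. Its learner plays $\pi_t=(1-\zeta)\tilde\pi_t+\zeta/m$ with $\tilde\pi_t\propto e^{\eta\hat U_t}$. Here $\hat U_t$ sums the earlier estimates
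$$\hat v_t(s)=\mathbf 1[\tau_t=\tau,\ s_t=s]\,v(b_t(s))/\pi_t(s)\in[0,1/\eta].$$
Each estimate has conditional mean $p\,v(b_t(s))$ and conditional second moment at most $p/\pi_t(s)$.

The increment of $\frac1\eta\log\big(\frac1m\sum_se^{\eta\hat U_t(s)}\big)$ exceeds $\langle\tilde\pi_t,\hat v_t\rangle$ by an amount in $[0,\eta\langle\tilde\pi_t,\hat v_t^2\rangle]$. The expectation of this amount is at most $2\zeta p$. The final value of the potential is within $(\log m)/\eta$ of $\max_s\hat U_T(s)$.

The martingale $\hat U_T(s)-pU_T(s)$ has variance at most $Tm/\zeta$. Replacing $\tilde\pi_t$ by $\pi_t$ changes a round's payoff by at most $\zeta$. Therefore
$$\Big|\,\mathbb E\sum_{t<T}\sum_s\pi_t(s|\tau)v(b_t(s))-\mathbb E\max_sU_T(s)\Big|\le C\big(\zeta T+1/\zeta+\sqrt{T/\zeta}\big).$$
We may assume $\zeta T\ge1$. Conclude as in Theorem 2.

(b) Start within $\delta_0/2$ of the periodic orbit of Lemma 2. The accumulated estimation errors in the log-weights are martingales. Stop when one of them first exceeds $\delta_0/2$ in absolute value.

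Until then the receiver follows the words, and $\mathbf{Pr}(\tau)\pi_t(s|\tau)$ is bounded below. So the conditional variances are $O(1/B_t)$. By Doob's inequality and a union bound over $(\tau,s)$, the probability of ever stopping is $O(\sum_t1/B_t)$. □

In Theorem 3 the labels, signals and initial schemes depend on the target, the accuracy and $\eta$. We have not shown that a typical start leads to such an orbit, and our bandit converse needs growing batches. Can EXP3 with one sample per update and a uniform start approach the mediated value? And what replaces $\mathcal M$ when the sender's payoff depends on the state?
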